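\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the sparse representation theorem\\ for generic ReLU feedback systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magron et al.\ search for non-decaying rays of a ReLU feedback system with a sparse hierarchy of linear matrix inequalities. Its finite convergence rests on a representation theorem, valid when the equality constraints generate a radical ideal with a prescribed triangular basis. We give a short proof of this theorem that uses only Lagrange interpolation in one variable and a geometric series. A second elementary argument applies to a system with $n$ states, $m$ ReLUs and feedthrough of norm less than one, when its $2^m$ linear modes have $n2^m$ distinct eigenvalues. It bypasses the triangular basis and gives explicit values for the power of the norm and the degree of the squares in the representation.
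\end{abstract}

\section{Introduction}

The graph of a rectified linear unit (ReLU) is described by two linear inequalities and one quadratic equation. This makes ReLU networks accessible to semidefinite programming \cite{RSL18}. For a linear system in feedback with ReLUs, Magron, Ebihara, Nishinaka, Peaucelle, Saeki, Yuno and Tarbouriech \cite{M} use this description to look for trajectories $e^{\lambda t}x$ with $x\neq0$ and $\lambda\ge0$, which rule out asymptotic stability. They build a variant of the moment--sums of squares (SOS) hierarchy \cite{Las01} in which every squared polynomial is linear in the vector $z$ of states and ReLU outputs. Their main result, \cite[Theorem~18]{M}, states that under a genericity hypothesis these squares suffice to certify the exact minimum of any objective that is a quadratic form in $z$.

The argument in \cite{M} has four stages. The Shape Lemma \cite{GM89}, applied after a change of variables, produces a Gr\"obner basis. Its standard monomials give a basis of the quotient algebra. The representation theorem for finite varieties \cite{Par02}, \cite[Theorem~6.15]{Lau09} then provides a certificate on the unit sphere. Finally, this certificate is homogenized in the manner of \cite{dKLP05}, by substituting $z/\|z\|$ for $z$ and cancelling the odd powers of $\|z\|$.

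We write down the homogeneous certificate directly. The solutions of the equality constraints lie on finitely many lines, which are told apart by $\lambda$. We take one point on each line and interpolate, in $\lambda$ alone, the coefficients of a fixed list of quadratic forms. The result is sparse and homogeneous by construction, and only the remainder has to be examined. No theory of Gr\"obner bases, Nullstellensatz or earlier representation theorem is used.

Several ingredients have antecedents. Choosing a violated constraint at each infeasible point and interpolating is Parrilo's idea \cite{Par02}; see \cite{KMS} for the univariate case. Passing to one variable along a parametrization of the solutions appears in \cite{MDV23}. The geometric series in Lemma~\ref{le:remainder} is a standard device. The splitting into activation patterns is already used in \cite{M}, and our induction over these patterns resembles arguments on subspace arrangements \cite{DS}. Degree bounds for dense certificates on finite sets can be found in \cite{HQ,BKM}.

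\paragraph{Outline and novelty with respect to \cite{M}}
Section~\ref{sec:setting} describes the problem. Section~\ref{sec:proof} contains the whole proof of \cite[Theorem~18]{M}, under the hypothesis on the ideal made there. That hypothesis is derived in \cite[Proposition~14]{M} from a condition on the system matrices. Section~\ref{sec:explicit} proves the theorem straight from a part of this condition, so that the proposition is not needed either. It also gives an explicit power of $\|z\|$, which \cite{M} leaves unspecified. Section~\ref{sec:hierarchy} deduces finite convergence under either assumption.

\paragraph{Notation}
We write $z=(x,w)=(z_1,\dots,z_{n+m})$ and $s=z_1^2+\dots+z_{n+m}^2$. A \emph{form of degree $k$} is a polynomial in $(z,\lambda)$ that is homogeneous of degree $k$ in $z$; its degree in $\lambda$ is arbitrary. Homogeneous components are taken in the same sense. Coefficients are real unless stated otherwise. The space $\V_N$ is spanned by the monomials $\lambda^kz_i$ with $0\le k\le N$. The symbol $\odot$ denotes the entrywise product, and $\|D\|$ is the spectral norm of a matrix $D$.

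\section{Problem setting}
\label{sec:setting}

\subsection{The polynomial system}

Let $\Phi$ be the entrywise ReLU, and consider the system
\[
\dot x=Ax+Bw,\qquad w=\Phi(Cx+Dw),\qquad x\in\R^n,\ w\in\R^m,
\]
which is well posed when $\|D\|<1$. With $y:=w-Cx-Dw$, the second equation reads $w\ge0$, $y\ge0$, $w\odot y=0$. Following \cite{M}, define the set of quadratic forms
\[
G:=\{w_iw_j,\ w_iy_j,\ y_iy_j:\ 1\le i,j\le m\}
\]
and the ideals of $\R[z,\lambda]$
\[
J:=\big\langle (Ax+Bw-\lambda x)_i,\ w_jy_j:\ 1\le i\le n,\ 1\le j\le m\big\rangle,
\qquad I:=J+\langle s-1\rangle .
\]
Since $J$ is generated by forms, it contains the homogeneous components of its elements. Let $S$ be the set of real zeros of $I$ at which $\lambda\ge0$ and $g\ge0$ for all $g\in G$. Up to the sign of $z$, the points of $S$ describe the normalized trajectories $e^{\lambda t}x$ with $\lambda\ge0$ \cite[Theorem~11]{M}. This fact motivates the problem but plays no role in the proofs.

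\subsection{Standing hypothesis and samples}

In \cite[Theorem~18]{M}, the ideal $I$ is radical and has a reduced Gr\"obner basis of the following shape. We only need that these polynomials generate $I$.

\begin{assumption}
\label{as:ideal}
The ideal $I$ is radical and is generated by
\[
u_0,\qquad x_1^2-u_1,\qquad z_i-c_ix_1\quad(2\le i\le n+m),
\]
where $u_0,u_1,c_i\in\R[\lambda]$ and $u_0$ is not constant.
\end{assumption}

\begin{definition}
A \emph{sample} is a finite set $\Lambda\subset\C$, closed under conjugation, together with nonzero vectors $\zeta_\mu\in\C^{n+m}$ for $\mu\in\Lambda$, such that $\zeta_{\bar\mu}=\overline{\zeta_\mu}$ and $(\zeta_\mu,\mu)$ is a zero of $J$. For a form $r$ we write $r[\mu]:=r(\zeta_\mu,\mu)$.
\end{definition}

\section{Sparse certificates by interpolation}
\label{sec:proof}

\subsection{Two lemmas}

Let $\Gamma$ be the list of quadratic forms consisting of $x_1^2,\dots,x_n^2$, $\lambda s$ and the elements of $G$. It contains every $z_i^2$, because $w_j^2\in G$.

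\begin{lemma}
\label{le:interpolation}
Fix a sample, and let $h$ be a quadratic form that is nonnegative on $S$. There are $a_g\in\R[\lambda]$ of degree less than $|\Lambda|$ such that $r:=h-\sum_{g\in\Gamma}a_g^2\,g$ satisfies $r[\mu]=0$ for all $\mu\in\Lambda$.
\end{lemma}

\begin{proof}
For each $\mu\in\Lambda$ we choose $g_\mu\in\Gamma$ with $g_\mu[\mu]\ne0$. If $\mu$ is real and $h[\mu]<0$, then $(\zeta_\mu/\|\zeta_\mu\|,\mu)$ is a real zero of $I$ outside $S$, so we can take $g_\mu\in G\cup\{\lambda s\}$ with $g_\mu[\mu]<0$. Otherwise take $g_\mu=z_i^2$ for a nonzero coordinate of $\zeta_\mu$, with the same choice at $\mu$ and $\bar\mu$.

The ratio $h[\mu]/g_\mu[\mu]$ is nonnegative for real $\mu$, so these ratios have square roots $\alpha_\mu$ with $\alpha_{\bar\mu}=\overline{\alpha_\mu}$. Let $a_g$ be the Lagrange interpolant on $\Lambda$ with $a_g(\mu)=\alpha_\mu$ if $g=g_\mu$, and $a_g(\mu)=0$ otherwise. It is real because its data are invariant under conjugation, and $r[\mu]=h[\mu]-\alpha_\mu^2\,g_\mu[\mu]=0$.
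\end{proof}

\begin{lemma}
\label{le:remainder}
Under Assumption~\ref{as:ideal}, there are a sample with $|\Lambda|\le\deg u_0$ and an integer $k\ge1$ such that $s^kr\in J$ for every quadratic form $r$ vanishing on the sample.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of complex roots of $u_0$, let $c:=(1,c_2,\dots,c_{n+m})$, and put $\zeta_\mu:=c(\mu)$. If $\tau^2=u_1(\mu)$, then $(\tau\zeta_\mu,\mu)$ is a zero of $I$. We have $\tau\ne0$ since $s=1$ there, so $(\zeta_\mu,\mu)$ is a zero of $J$. This is our sample.

As $I$ is radical, it contains $u:=\prod_{\mu\in\Lambda}(\lambda-\mu)$. Let $b$ be one of the forms $u$ and $z_i-c_ix_1$, and let $e\in\{0,1\}$ be its degree. Write $b\equiv(1-s)t \pmod J$, and take $k\ge1$ with $2k>\deg_z t$ for each of these finitely many $b$. Then
\[
(1+s+\dots+s^k)\,b\equiv t-s^{k+1}t \pmod J .
\]
The component of degree $2k+e$ is $s^kb$ on the left and $0$ on the right. Hence $s^kb\in J$.

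Now let $r$ vanish on the sample. Modulo the forms $z_i-c_ix_1$ we have $r\equiv x_1^2\,r(c(\lambda),\lambda)$, and $u$ divides $r(c(\lambda),\lambda)$. So $r$ lies in the ideal generated by the forms $b$, and $s^kr\in J$.
\end{proof}

\subsection{The representation theorem}

\begin{theorem}[{\cite[Theorem~18]{M}}]
\label{th:main}
Suppose that Assumption~\ref{as:ideal} holds, and let $N=\deg u_0-1$. There is an integer $d_0\ge2$ with the following property. For every $d\ge d_0$, every quadratic form $f$ and every $\rho\in\R$ with $f\ge\rho$ on $S$, one has
\begin{equation}
\label{eq:certificate}
\begin{aligned}
s^{d-1}(f-\rho s)={}& s^{d-1}\Big(\sum_\ell v_{0,\ell}^2+\lambda\sum_\ell v_{\lambda,\ell}^2\Big)
+s^{d-2}\sum_{g\in G}g\sum_\ell v_{g,\ell}^2\\
&+p\cdot(Ax+Bw-\lambda x)+q\cdot\big(w\odot(Cx+Dw-w)\big)
\end{aligned}
\end{equation}
for finitely many $v_{0,\ell},v_{\lambda,\ell},v_{g,\ell}\in\V_N$, forms $p_1,\dots,p_n$ of degree $2d-1$, and forms $q_1,\dots,q_m$ of degree $2d-2$.
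\end{theorem}

\begin{proof}
Take the sample and the integer $k$ of Lemma~\ref{le:remainder}, and put $d_0=k+1$. Apply Lemma~\ref{le:interpolation} to $h=f-\rho s$. Then
\[
s^{d-1}(f-\rho s)=s^{d-1}\sum_{g\in\Gamma}a_g^2\,g+s^{d-1}r,\qquad s^{d-1}r\in J .
\]
The sum over $\Gamma$ gives the first line of \eqref{eq:certificate}, with
\[
v_{0,\ell}=a_{x_\ell^2}\,x_\ell,\qquad v_{\lambda,\ell}=a_{\lambda s}\,z_\ell,\qquad v_{g,\ell}=a_g\,z_\ell\quad(g\in G).
\]
For the second line, express $s^{d-1}r$ in the generators of $J$ and keep the component of degree $2d$.
\end{proof}

\begin{remark}
The statement in \cite{M} is the case $\rho=f^{\min}:=\min_Sf$. Its displayed definition of $S$ omits the constraint $\lambda\ge0$; the minimum over that larger set is also an admissible $\rho$. The integers $d$ and $N$ there come from an existence result on the sphere \cite[Lemma~17]{M}, with $N=\deg u_0-1$ and $d$ depending on $f$. That result follows, for all large $d$, by reducing \eqref{eq:certificate} modulo $s-1$. Our $d_0$ does not depend on $f$.
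\end{remark}

\section{Explicit degrees from the activation patterns}
\label{sec:explicit}

This section replaces Lemma~\ref{le:remainder} by a statement whose hypothesis bears on the system matrices.

\subsection{The linear modes}

Let $\|D\|<1$. For $P\subseteq\{1,\dots,m\}$, let $F_P\in\R^{m\times m}$ have the block $(\mathrm{Id}-D_{P\times P})^{-1}$ in the rows and columns indexed by $P$, and zeros elsewhere. The linear forms $y_j$ $(j\in P)$ and $w_j$ $(j\notin P)$ span the same space as the entries of $w-F_PCx$. The corresponding mode of the system has the matrix $A_P:=A+BF_PC$.

\begin{assumption}
\label{as:modes}
We have $\|D\|<1$, and the $2^m$ matrices $A_P$ have $n2^m$ distinct eigenvalues altogether.
\end{assumption}

This is the second of the three genericity conditions in \cite[Definition~13]{M}. As printed, that definition conjugates $A_P$ by factors whose sizes do not match. We read it as a condition on the spectra of the $A_P$, which is how it is used there.

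Let $\Lambda$ be the set of these eigenvalues. Each $\mu\in\Lambda$ belongs to exactly one $A_P$. Choose an eigenvector $\theta_\mu$ of that matrix, with $\theta_{\bar\mu}=\overline{\theta_\mu}$, and put $\zeta_\mu:=(\theta_\mu,F_PC\theta_\mu)$. This defines a sample.

\begin{proposition}
\label{pr:modes}
Under Assumption~\ref{as:modes}, every form of degree greater than $m$ that vanishes on this sample belongs to $J$.
\end{proposition}

\begin{proof}
We may work over $\C$ and take real parts at the end. For disjoint $P,Q\subseteq\{1,\dots,m\}$ put
\[
K:=J+\langle y_j:j\in P\rangle+\langle w_j:j\in Q\rangle .
\]
Let $\Lambda_K$ be the union of the spectra of the $A_R$ with $P\subseteq R$ and $R\cap Q=\emptyset$. We prove by induction on $k:=m-|P\cup Q|$ that
\begin{center}
\emph{a form $r$ of degree $e>k$ with $r[\mu]=0$ for all $\mu\in\Lambda_K$ belongs to $K$.}
\end{center}
The proposition is the case $P=Q=\emptyset$.

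Let $k=0$. Modulo $K$ we have $w\equiv F_PCx$ and $\lambda x\equiv A_Px$. The vectors $\theta_\mu$ with $\mu\in\Lambda_K$ form a basis of $\C^n$. Write $x=\sum_\mu\xi_\mu\theta_\mu$, where the $\xi_\mu$ are linear forms in $x$. Then $z\equiv\sum_\mu\xi_\mu\zeta_\mu$ and $\lambda\xi_\mu\equiv\mu\xi_\mu$. It follows that $(\mu-\nu)\xi_\mu\xi_\nu\equiv0$, so all mixed products drop out of the expansion of $r$, and
\[
r\equiv\sum_{\mu\in\Lambda_K}r[\mu]\,\xi_\mu^{\,e}=0 .
\]

Let $k\ge1$ and pick $j\notin P\cup Q$. By induction, $r$ lies in both $K':=K+\langle y_j\rangle$ and $K'':=K+\langle w_j\rangle$. Hence
\[
r\equiv y_jt'\equiv w_jt''\pmod K
\]
for forms $t',t''$ of degree $e-1>k-1$. The sets $\Lambda_{K'}$ and $\Lambda_{K''}$ are disjoint, so some $a\in\C[\lambda]$ equals $1$ on the first and $0$ on the second. By induction again, $at'\in K''$ and $(1-a)t''\in K'$. Since $w_jy_j\in K$, we obtain
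\[
r\equiv y_j\,at'+w_j\,(1-a)t''\in y_jK''+w_jK'\subseteq K . \qedhere
\]
\end{proof}

\begin{theorem}
\label{th:explicit}
Under Assumption~\ref{as:modes}, the conclusion of Theorem~\ref{th:main} holds with
\[
N=n2^m-1,\qquad d_0=\max\{2,\lceil (m+1)/2\rceil\}.
\]
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{th:main} with the present sample. The form $s^{d-1}r$ vanishes on it and has degree $2d>m$, so it lies in $J$ by Proposition~\ref{pr:modes}.
\end{proof}

\subsection{An example}

Take $n=m=1$, $(A,B,C,D)=(-1,2,1,0)$ and $f=\lambda s$. The modes have eigenvalues $-1$ and $1$, with $\zeta_{-1}=(1,0)$ and $\zeta_1=(1,1)$. Only the second point meets the inequality constraints, so $f^{\min}=1$. The form $h=(\lambda-1)s$ vanishes at $\mu=1$ and agrees with $2\lambda s$ at $\mu=-1$. Lemma~\ref{le:interpolation} therefore gives
\[
(\lambda-1)s=\tfrac12(1-\lambda)^2\,\lambda s+\tfrac12(2-\lambda)(\lambda^2-1)s ,
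\]
and the last term belongs to $J$ by Proposition~\ref{pr:modes}.

\section{Finite convergence of the hierarchy}
\label{sec:hierarchy}

Let $\cC_{d,N}$ be the cone of right-hand sides of \eqref{eq:certificate} in which $v_{0,\ell},v_{g,\ell}\in\V_N$, $v_{\lambda,\ell}\in\V_{N-1}$, and $p,q$ have degree at most $2N$ in $\lambda$. The SOS program of \cite{M} and its dual are
\begin{align*}
f^{\rm sos}_{d,N}&:=\sup\{\rho:\ s^{d-1}(f-\rho s)\in\cC_{d,N}\},\\
f^{\rm mom}_{d,N}&:=\inf\{L(s^{d-1}f):\ L(s^d)=1,\ L\ge0\text{ on }\cC_{d,N}\},
\end{align*}
where $L$ is a linear functional on the forms of degree $2d$. Let $H_k(L)$ be the matrix of the bilinear form $(v,v')\mapsto L(s^{d-1}vv')$ on $\V_k$. Under either assumption, $\lambda$ takes its values in $\Lambda$ on $S$, so $S$ is compact. We recover \cite[Proposition~19]{M} as follows.

\begin{corollary}
Suppose that Assumption~\ref{as:ideal} or Assumption~\ref{as:modes} holds and that $S\ne\emptyset$. Fix $d\ge d_0$ and a quadratic form $f$, and let $\kappa=|\Lambda|$. For all large $N$:
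\begin{enumerate}
\item[(i)] $f^{\rm sos}_{d,N}=f^{\rm mom}_{d,N}=f^{\min}$;
\item[(ii)] every feasible $L$ satisfies $\rank H_\kappa(L)=\rank H_{\kappa-1}(L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Weak duality and evaluation at a minimizer give $f^{\rm sos}_{d,N}\le f^{\rm mom}_{d,N}\le f^{\min}$. By \eqref{eq:certificate}, the value $\rho=f^{\min}$ is feasible for large $N$.

(ii) Let $u=\prod_{\mu\in\Lambda}(\lambda-\mu)$. For each monomial $v\in\V_\kappa$ and each $i$, the form $s^{d-1}uz_iv$ lies in $J$, by Lemma~\ref{le:remainder} or Proposition~\ref{pr:modes}. For large $N$, these finitely many forms and their negatives lie in $\cC_{d,N}$, so $L$ annihilates them. Thus the rows and columns of $H_\kappa(L)$ indexed by $\lambda^\kappa z_i$ are combinations of those of lower degree in $\lambda$.
\end{proof}

\section{Conclusion}

Under the hypothesis of \cite{M}, the sparse representation theorem reduces to one interpolation in $\lambda$ and one comparison of degrees. When $\|D\|<1$ and the modes have $n2^m$ distinct eigenvalues, an induction on the ReLUs also makes $d_0$ and the degree of the squares explicit. We have not bounded the degrees of $p$ and $q$ in $\lambda$, which depend on $f$. The smaller block-Hankel hierarchy and the rank-one conjecture of \cite{M} are not addressed here.

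\begin{thebibliography}{99}

\bibitem{BKM}
L.~Baldi, T.~Krick, and B.~Mourrain.
An effective Positivstellensatz over the rational numbers for finite semialgebraic sets.
arXiv:2410.04845.

\bibitem{dKLP05}
E.~de~Klerk, M.~Laurent, and P.~Parrilo.
On the equivalence of algebraic approaches to the minimization of forms on the simplex.
In \emph{Positive Polynomials in Control}, pages 121--132. Springer, 2005.

\bibitem{DS}
H.~Derksen and J.~Sidman.
A sharp bound for the Castelnuovo--Mumford regularity of subspace arrangements.
arXiv:math/0109035.

\bibitem{GM89}
P.~Gianni and T.~Mora.
Algebraic solution of systems of polynomial equations using Gr\"obner bases.
In \emph{Proceedings of AAECC-5}, LNCS 356, pages 247--257. Springer, 1989.

\bibitem{HQ}
Z.~Hua and Z.~Qu.
Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety.
arXiv:2110.13766.

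\bibitem{KMS}
T.~Krick, B.~Mourrain, and A.~Szanto.
Univariate rational sums of squares.
arXiv:2112.00490.

\bibitem{Las01}
J.~B. Lasserre.
Global optimization with polynomials and the problem of moments.
\emph{SIAM Journal on Optimization}, 11(3):796--817, 2001.

\bibitem{Lau09}
M.~Laurent.
Sums of squares, moment matrices and optimization over polynomials.
In \emph{Emerging Applications of Algebraic Geometry}, pages 157--270. Springer, 2009.

\bibitem{M}
V.~Magron, Y.~Ebihara, S.~Nishinaka, D.~Peaucelle, R.~Saeki, T.~Yuno, and S.~Tarbouriech.
LMI hierarchies for stability analysis of ReLU feedback systems.
arXiv:2403.04016. Statement numbers refer to the extended version bearing this title.

\bibitem{MDV23}
V.~Magron, M.~Safey El Din, and T.-H. Vu.
Sum of squares decompositions of polynomials over their gradient ideals with rational coefficients.
\emph{SIAM Journal on Optimization}, 33(1):63--88, 2023.

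\bibitem{Par02}
P.~A. Parrilo.
An explicit construction of distinguished representations of polynomials nonnegative over finite sets.
IfA Technical Report AUT02-02, ETH Z\"urich, 2002.

\bibitem{RSL18}
A.~Raghunathan, J.~Steinhardt, and P.~Liang.
Semidefinite relaxations for certifying robustness to adversarial examples.
In \emph{Advances in Neural Information Processing Systems}, 2018.

\end{thebibliography}

\end{document}
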